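\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newcommand{\E}{\mathbb E}

\title{Ordering by Lottery: Sequencing Rights in Expectation for Composable Transactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applications that share a blockchain can want its transactions executed in incompatible orders. Existing rules therefore protect special classes of transactions, and no order can respect every ranking of the others. I show that a lottery over orders can nevertheless deliver what those rankings are worth. Suppose payoffs add across applications, and each application is \emph{path independent} (its total payout does not depend on the order) and \emph{rival} (earlier users never help later ones). Then a lottery over ordinary serial executions gives every transaction, in expectation, exactly what its executed interactions would earn if every application processed them in its own order. Transactions may touch any number of applications and choose their interactions as a function of the state, and an attacker may insert transactions and deploy applications. For $n$ transactions, the lottery is computed in polynomial time and verified with $n$ executions of the block. Both conditions on applications are necessary. Path independence alone, as in a two-sided market, still guarantees in expectation the worst payoff that interactions ranked ahead could cause. For all-or-nothing transactions with declared interactions at rival applications, a second rule ensures that at least half of expected slippage is caused by higher-ranked trades, counting the runs in which the transaction reverts. No rule improves on one half.
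\end{abstract}

\section{Introduction}

An auction wants its highest bid executed first. A liquidity pool may want to serve trades according to the fee they pay it. On separate chains each could have its way, but no transaction could use both atomically. On a shared chain transactions can use both, but there is only one execution order, and the two applications may rank the same transactions in opposite ways. How much of its sequencing rights must an application give up in exchange for composability?

\citet{canidio} makes this question precise. His rule, unanimity override, protects transactions that touch only one application with ordering preferences (\emph{single-opinion} transactions) and transactions that cannot be outranked, or that outrank nothing (\emph{gated} transactions). He shows that applications can disagree about every other transaction, so that no order satisfies them all. The excluded class contains the routed trades and arbitrages for which composability matters. He also leaves open what to do when the applications a transaction touches depend on the order itself.

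In this paper I show that, for a class of applications that I characterize exactly, the conflict disappears once rights are measured by their expected value. Suppose that $x$ and $y$ both enter two races, each of which pays a prize to the first entrant. The first race pays $3$ and ranks $x$ higher. The second pays $1$ and ranks $y$ higher. Whoever executes first collects both prizes, so each order overrules one application. But if $x$ goes first with probability $3/4$, the expected payoffs are $3$ and $1$, as the applications intended.

The main result, Theorem~\ref{thm:main}, extends this example to arbitrary blocks. Call a transaction's \emph{entitlement} the total that its executed interactions would earn if each application processed its interactions in its own order. Suppose applications are path independent, and rival in the sense that earlier users never help later ones. Races and market makers traded in one direction are examples. Then one lottery over at most $n$ orders pays each of the $n$ transactions its entitlement in expectation. Execution remains serial and atomic, and there are no compensating transfers. Without rivalry, a transaction still receives in expectation at least the worst payoff that interactions ranked ahead of it could cause. This covers pools traded in both directions.

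The theorem places no restriction on how transactions react to the state. It therefore applies to actual interactions, and not only to declared ones. An order that is consistent with the interactions it generates need not exist, even with two transactions. The lottery always exists, and it can be found and checked in polynomial time. It also removes the value of manufacturing cycles. Against honest transactions with fixed interactions at rival applications, whatever an attacker achieves in expectation it could also achieve if every application had its own sequencer.

The result has content even when applications report nothing but rankings, because a place in a queue can serve as the payoff. In Canidio's model I obtain a rule under which gated transactions keep their priority, the single-opinion transactions of each application execute in its order, and \emph{every} transaction is overtaken, in expectation, exactly as often as it overtakes (Corollary~\ref{cor:ordinal}).

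I then identify the limits. An application's entitlements can always be honored alongside races if and only if it is path independent and rival (Theorem~\ref{thm:domain}). A separate limit concerns transactions that revert, which have no executed interactions and hence no entitlement. For all-or-nothing transactions with declared interactions at rival applications, a different rule ensures that higher-ranked trades cause at least half of the expected slippage, and one half is optimal (Theorem~\ref{thm:revert}).

The guarantees have costs. They hold in expectation, so senders bear risk. They require a common unit of account, censorship resistance, and a random draw that cannot be predicted or biased. With undeclared interactions they require executing the block many times. Finally, they do not contain all the guarantees of unanimity override. In particular, that rule always places a single-opinion transaction ahead of a lower-ranked \emph{multi}-opinion one. Proposition~\ref{prop:price} shows that any rule making this promise can inflate the slippage of a composable transaction by an unbounded factor.

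Section~\ref{sec:model} sets up the model and Section~\ref{sec:rule} constructs the lottery. Section~\ref{sec:threat} studies attacks, and Section~\ref{sec:limits} the limits of the guarantee. Section~\ref{sec:declared} gives an explicit rule for declared interactions, and Section~\ref{sec:revert} treats reverts. Proofs not given in the text are in the appendix.

\paragraph{Literature.} The closest papers are \citet{canidio} and \citet{durvasula}, who characterizes a system of monotone priorities on function calls. Both ask which precedence constraints can be enforced with certainty. \citet{ferreira} give payoff guarantees for a sequencing rule on a single pool, and \citet{chan} obtain guarantees by changing how the pool clears. Cycles also arise in fair ordering \citep{kelkar,vafadar,he}, where the rankings come from validators.

The main mathematical antecedent is the theorem of \citet{edmonds} and \citet{shapley} that the base polytope of a submodular function is the convex hull of its marginal vectors. When interactions are fixed and all applications are rival, the existence part of Theorem~\ref{thm:main} follows from it, once one observes that the entitlements form a base of the sum of the applications' payout functions. Queueing theory uses the same geometry to realize performance targets by random priorities \citep{coffman,lu}. Sorting by the weights of a separating hyperplane is the argument that \citet{derks} gave for the inclusion of the core in the set of \citet{weber}. With state-dependent transactions, however, every order can produce different interactions, and there is no fixed game or polytope. The point of Lemma~\ref{lem:prefix} is that the required inequalities hold inside each execution separately.

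Several other tools are borrowed. Running the ellipsoid method on an infeasible dual follows \citet{papadimitriou}, and Theorem~\ref{thm:single} uses the pooling of adjacent violators of \citet{ayer}. The rules of Sections~\ref{sec:declared} and~\ref{sec:revert} apply two known devices repeatedly: Markov-chain rank aggregation \citep{dwork} and maximal lotteries \citep{kreweras,fishburn}.

\section{The model}\label{sec:model}

A block is a set $X$ of $n$ transactions, with a default order. Executing the transactions one at a time in an order $\pi$, from the block's initial state, is the \emph{run} of $\pi$. In a run, each transaction has at most one \emph{leg} at each application. The leg records the transaction's identity and everything it did there, such as the quantity it traded and the fee it offered. A transaction that reverts has no legs. The legs of a transaction may depend on $\pi$ in any way. If they do not, I say that it has \emph{fixed legs}.

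Application $t$ ranks legs by a function $U_t$ and prefers higher values to execute earlier. It also gives each leg a payoff, which depends on that leg and on the sequence of legs the application processed before it. Payoffs are measured in a common unit, and $u_x(\pi)$ is the sum of the payoffs of the legs of $x$. Applications that ask for no sequencing rights, such as token contracts, are left out of this accounting, and transactions may use them freely.

\begin{defn}
Application $t$ is \emph{path independent} if the total payoff of a sequence of legs depends only on the set $S$ of these legs. Write $v_t(S)$ for this total, with $v_t(\varnothing)=0$. A leg $\ell$ processed after $S$ then receives
\[
v_t(\ell\mid S)\equiv v_t(S\cup\{\ell\})-v_t(S).
\]
The application is \emph{rival} if it is path independent and $v_t(\ell\mid S)\ge v_t(\ell\mid T)$ whenever $S\subsetneq T$ and $\ell\notin T$. It is \emph{strictly rival} if these inequalities are strict.
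\end{defn}

Thus rivalry is submodularity of $v_t$. Charging a fee that depends only on the leg preserves all three properties. I will use the following applications.
\begin{itemize}
\item A \emph{race} gives a prize $K>0$ to its first leg and nothing to the others. It is rival. It describes the allocation of the item in an auction won by the first bid executed, with payoffs counted gross of the winner's payment.
\item In a \emph{pool}, a leg deposits a quantity $q$ and receives $\varphi(z+q)-\varphi(z)$, where $z$ is the sum of the earlier deposits and $\varphi$ is finite and concave. Negative $q$ is a trade in the opposite direction. Every pool is path independent, and a pool that accepts only $q>0$ is rival. The latter is a \emph{linear pool} if $\varphi(z)=\alpha z-\beta z^2/2$ with $\beta>0$. Earlier trades then cost the leg $\beta qz$, its \emph{slippage}.
\item A \emph{queue} gives its $j$-th leg the payoff $-j$. It is a linear pool with unit quantities, and it is strictly rival. Any application that reports only a ranking can be treated as a queue.
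\end{itemize}

Fix a run. The \emph{own order} of application $t$ sorts the legs it received by decreasing $U_t$, with ties left in execution order. Let $A(\ell)$ be the set of legs that precede $\ell$ in the own order of its application.

\begin{defn}
The \emph{entitlement} $e_x(\pi)$ is the total payoff of the legs of $x$ when every application processes the legs of the run in its own order. With path-independent applications, the entitlement and the \emph{floor} of $x$ are
\[
e_x(\pi)=\sum_{(t,\ell)}v_t\bigl(\ell\mid A(\ell)\bigr),
\qquad
f_x(\pi)\equiv\sum_{(t,\ell)}\ \min_{S\subseteq A(\ell)}v_t(\ell\mid S),
\]
where the sums range over the legs $\ell$ of $x$ and their applications $t$.
\end{defn}

Both benchmarks reprice the legs that occurred, without rerunning the transactions. In neither is a leg affected by a leg ranked below it. They coincide at rival applications. At a two-sided pool, the floor of a trade is its payoff when it executes behind exactly those trades that are ahead of it in the own order and go in the same direction.

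I say that $x$ \emph{uses only rival applications} if, in every run, all its legs are at rival applications. For statements about running time, each transaction has at most $k$ legs, and quantities and values of $v_t$ are rationals of at most $b$ bits. Polynomial time means polynomial in $n$, $k$ and $b$, where executing a transaction, evaluating $v_t$, or comparing two legs counts as one step.

\section{Ordering by lottery}\label{sec:rule}

\begin{theorem}[sequencing rights in expectation]\label{thm:main}
Suppose all applications are path independent. For every block there is a lottery over at most $n$ orders such that
\[
\E[u_x]\ge\E[f_x]\qquad\text{for every transaction }x,
\]
and
\[
\E[u_x]=\E[e_x]\qquad\text{for every $x$ that uses only rival applications.}
\]
A deterministic algorithm computes the lottery in polynomial time, and it can be verified from at most $n$ runs.
\end{theorem}

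\subsection{The algorithm}

The construction rests on one observation. Take all applications to be rival, and consider the first $i$ transactions of a run. By path independence, their total payoff does not depend on how each application orders their legs. By rivalry, letting other legs in among theirs can only lower that total. So the first $i$ transactions together receive at least their entitlements. The following lemma states this in a form that does not need rivalry.

\begin{lemma}[imbalances]\label{lem:prefix}
Suppose all applications are path independent. From the run of $\pi=(x_1,\dots,x_n)$ one can compute, in polynomial time, a vector $d(\pi)\in\mathbb R^X$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{j\le i}d_{x_j}(\pi)\ge0$ for every $i$, with equality for $i=n$;
\item $d_x(\pi)\le u_x(\pi)-f_x(\pi)$ for every $x$;
\item $d_x(\pi)=u_x(\pi)-e_x(\pi)$ if $x$ uses only rival applications.
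\end{enumerate}
\end{lemma}

Appendix~\ref{app:prefix} defines $d$ and proves the lemma. Call a lottery \emph{balanced} if $\E[d]=0$. The next lemma, a standard consequence of duality proved in Appendix~\ref{app:dual}, reduces the search for such a lottery to a search for single orders.

\begin{lemma}\label{lem:dual}
Let $\Pi$ be a set of orders, and let $D(\pi)\in\mathbb R^n$ for $\pi\in\Pi$. Suppose that for every $\mu\in\mathbb R^n_+$ some $\pi\in\Pi$ satisfies $\mu\cdot D(\pi)\ge0$. Then some lottery over at most $n$ orders of $\Pi$ satisfies $\E[D]\ge0$. If the vectors $D(\pi)$ are rational of polynomial size, and such a $\pi$ and $D(\pi)$ can be computed from a rational $\mu$ in polynomial time, then the lottery can be computed in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\mu\ge0$, let $\pi=(x_1,\dots,x_n)$ sort the transactions by decreasing $\mu$. Whatever legs this run produces, summation by parts and Lemma~\ref{lem:prefix}(i) give
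\begin{equation}\label{eq:abel}
\mu\cdot d(\pi)=\sum_{i<n}\bigl(\mu_{x_i}-\mu_{x_{i+1}}\bigr)\sum_{j\le i}d_{x_j}(\pi)\ \ge\ 0 .
\end{equation}
Lemma~\ref{lem:dual} yields a lottery with $\E[d]\ge0$. The coordinates of $d$ always sum to zero, so the lottery is balanced. Parts (ii) and (iii) of Lemma~\ref{lem:prefix} give the two guarantees. To verify the lottery, run each order in its support and check that $\E[d]=0$.
\end{proof}

The rule is therefore as follows. Assign weights to the transactions, run them in decreasing order of weight, and use the imbalances to revise the weights by the ellipsoid method. After polynomially many trial runs, solve a linear program for a balanced mixture of the orders tried. Draw one of them and commit its run. The rule does not need to know which applications are rival.

\subsection{An example with actual interactions}

Let $X=\{x,y\}$, and let the first transaction to execute record that fact in the state. If $x$ is first, both enter a race with prize $3$ that ranks $y$ higher. If $y$ is first, both enter a race with prize $1$ that ranks $x$ higher. In each run both transactions are single-opinion, and their application asks for the opposite order. So the self-consistent order discussed by \citet[Section~8]{canidio} does not exist.

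The imbalance of $x$ is $3$ in the first run and $-1$ in the second. Executing $x$ first with probability $1/4$ is balanced, and each transaction has expected payoff and expected entitlement $3/4$.

In general a block can have several balanced lotteries. This creates no consensus problem, since the algorithm is deterministic. Alternatively, a proposer can supply any balanced lottery for validators to check.

\section{Threat model and guarantees}\label{sec:threat}

The attacker sees the honest transactions, sets the default order, inserts arbitrary programs, and deploys applications. It may also choose among the lotteries that pass verification. It cannot remove or alter an honest transaction. The draw takes place after the block and the lottery are fixed, and transactions cannot read the random seed. Every application reports its payoffs as a function $v_t$ of an unordered set of legs, so the attacker's applications are path independent by construction. They need not be rival.

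\subsection{What an attack can achieve}

Theorem~\ref{thm:main} holds for every block, and hence for the attacked one.

\begin{corollary}\label{cor:sim}
Suppose the honest transactions have fixed legs, all at rival applications. Fix any attack and any balanced lottery for the attacked block. There is a random choice of attacker legs and of tie-breaking such that, if every application executes in its own order, each honest transaction has the same expected payoff as under the attack. The attacker's expected total payoff at rival applications is also the same.
\end{corollary}

\begin{proof}
Draw $\pi$ from the lottery, submit the attacker's legs from that run, and break ties as in $\pi$. An honest $x$ receives $e_x(\pi)$, and $\E[e_x]=\E[u_x]$. The total payout of the rival applications does not depend on the order, and the attacker receives the remainder.
\end{proof}

An attacker might still expose honest senders to risk. The next result limits this. Call $x$ \emph{gated above} if in no run is another leg ranked strictly above a leg of $x$, and define \emph{gated below} symmetrically. For a run, let $H$ be the set of honest legs and let
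\[
F\equiv\sum_{\ell\in H}\Bigl[v_t\bigl(\ell\mid A(\ell)\cap H\bigr)-v_t\bigl(\ell\mid A(\ell)\bigr)\Bigr],
\]
where $t$ is the application of $\ell$. This is the harm the attacker would do to honest transactions under the applications' own orders.

\begin{proposition}[risk]\label{prop:risk}
Every balanced lottery has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $x$ use only rival applications and be gated above (below). With probability one, $u_x=e_x$, and at each strictly rival application the leg of $x$ executes before all legs ranked strictly below it (after all legs ranked strictly above it).
\item Suppose the honest transactions use only rival applications, and can be listed so that in every run each application ranks their legs strictly in the order of the list. Then $\E|u_x-e_x|\le2\,\E[F]$ for every honest $x$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:risk}. A transaction gated above can never earn more than its entitlement, so it can break even only by never earning less. Part (ii) says that, when the honest rankings do not conflict, risk must be bought by outranking honest legs. An attacker whose legs all rank below them cannot move any honest payoff away from its entitlement, whatever cycles it builds.

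\subsection{Keeping single-opinion transactions in order}

Call a transaction \emph{single-opinion} if it declares one leg and has exactly that leg in every run. The \emph{list} of an application consists of its single-opinion transactions in decreasing order of $U_t$, with ties in default order. A balanced lottery may reorder a list. This can be avoided.

\begin{theorem}\label{thm:single}
Suppose all applications are path independent. One can compute in polynomial time a lottery over at most $n$ orders such that:
\begin{enumerate}[label=(\roman*)]
\item every list executes in order with probability one;
\item the payoff guarantees of Theorem~\ref{thm:main} hold for every transaction that is not single-opinion, and for every single-opinion transaction at a linear pool;
\item at any other application, each initial segment of the list receives in expectation at least the sum of its floors, and if the application is rival, the whole list receives in expectation the sum of its entitlements;
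\item the conclusion of Proposition~\ref{prop:risk}(i) holds.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:single}, modifies the sorting step. When the weights would reverse part of a list, that part is executed consecutively at its average weight. At a linear pool this preserves inequality~\eqref{eq:abel}. The appendix also shows that (ii) cannot be extended to all rival applications.

Say that $y$ \emph{overtakes} $x$ at an application if it executes before $x$ although the application ranks it strictly lower. At a queue, payoff minus entitlement is the number of legs that a leg overtakes minus the number that overtake it. Treating every application as a queue gives the following.

\begin{corollary}[rankings only]\label{cor:ordinal}
Suppose transactions have fixed legs and applications report only rankings. There is a polynomial-time randomized rule such that, in every block:
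\begin{enumerate}[label=(\roman*)]
\item no single-opinion transaction ever overtakes another;
\item a transaction gated above is never overtaken, and one gated below never overtakes;
\item summing over its applications, every transaction is overtaken in expectation exactly as many times as it overtakes.
\end{enumerate}
\end{corollary}

\section{The limits of expected guarantees}\label{sec:limits}

Could another rule honor entitlements for more applications? Consider an application with an arbitrary payoff rule, not necessarily path independent. Call it \emph{compatible with races} if the following holds. For every block with fixed legs at this application and at any number of two-entrant races, and for all prizes and strict rankings, some lottery gives $\E[u_x]\ge e_x$ for every $x$.

\begin{theorem}[characterization]\label{thm:domain}
An application is compatible with races if and only if it is path independent and rival.
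\end{theorem}

Appendix~\ref{app:domain} has the proof. If the total payout depends on the order, large races can force an order in which there is too little to distribute. If an earlier leg helps a later one, a race can entitle the later transaction to the benefits of going both first and second. In particular, the floor in Theorem~\ref{thm:main} cannot be replaced by the entitlement at any application that is not rival.

The second limit concerns certainty. Theorem~\ref{thm:single} orders single-opinion transactions among themselves. Unanimity override also protects them from lower-ranked multi-opinion transactions \citep[Proposition~4]{canidio}. That promise rules out even an approximate version of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:price}
Consider any rule, randomized or not, under which single-opinion transactions are never overtaken. For every $\varepsilon>0$ there is a block of four transactions, with fixed legs at two linear pools, in which some transaction has expected slippage at least $1/2$ although its slippage under the own orders is $2\varepsilon$.
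\end{proposition}

\begin{proof}
Both pools have $\beta=1$. The first ranks $x,j,y$ in this order, with quantities $1,1,\varepsilon$. The second ranks $y,j',x$, with quantities $1,1,\varepsilon$. Under the own orders, $x$ and $y$ each have slippage $2\varepsilon$. The rule executes $j$ before $y$ and $j'$ before $x$. If $x$ precedes $y$, then so does $j'$, and $y$ has slippage at least $1$. Otherwise $j$ precedes $x$, and $x$ has slippage at least $1$. One of the two cases has probability at least $1/2$.
\end{proof}

\section{Declared interactions}\label{sec:declared}

If legs are fixed and declared, trial runs are unnecessary. In this section and the next, ties in each ranking are broken by the default order, so rankings are strict. I identify a transaction with its declared leg inside $v_t$, ignoring transactions with no leg at $t$, and write $A_t(x)$ for the transactions that $t$ ranks above $x$.

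Build the order from the top. Let $P$ be the set already scheduled. For distinct remaining transactions $x$ and $y$, define
\[
Q(y,x)\equiv\sum_t\Bigl[v_t\bigl(x\mid P\cup A_t(x)\bigr)-v_t\bigl(x\mid P\cup A_t(x)\cup\{y\}\bigr)\Bigr]^+,
\]
where the sum is over the applications they share, and set $Q(x,x)=0$. This is what $x$ loses if $y$ goes next. Draw an arrow from $y$ to $x$ whenever some application ranks $x$ above $y$. Note that $Q(y,x)>0$ requires such an arrow.

\medskip
\noindent\textbf{Stationary rule.} Among the remaining transactions, take a strongly connected component that no arrow leaves, using the default order to choose among several. Draw the next transaction from a stationary distribution $p$ of the Markov chain with rates $Q$ on that component. Extended by zero, $p$ satisfies
\begin{equation}\label{eq:stat}
\sum_y p_y\,Q(y,x)=p_x\sum_z Q(x,z)\qquad\text{for every remaining }x.
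\end{equation}

\begin{proposition}\label{prop:markov}
Suppose legs are fixed and declared, and all applications are path independent. The stationary rule runs in polynomial time without executing any transaction, and $\E[u_x]=e_x$ for every $x$ that uses only rival applications. Every comparison whose arrow lies on no directed cycle is respected with probability one.
\end{proposition}

The left side of~\eqref{eq:stat} is what $x$ expects to lose at this step. Appendix~\ref{app:markov} shows that the right side is what it expects to gain.

\section{Protecting senders whose transactions revert}\label{sec:revert}

A sender with a slippage limit cares about the price it is offered even when it declines to trade. Suppose each transaction declares its legs and, when executed, either \emph{fills} all of them or reverts, according to an arbitrary condition on the state. If $W$ is the set filled so far, the \emph{quote} of $x$ is $\sum_t v_t(x\mid W)$. Its \emph{slippage} $s_x$ is the fall in its quote between the start of the block and its execution, whether or not it fills.

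The stationary rule already gives some protection. At rival applications reverts can only improve later quotes, so the expected quote is at least the entitlement computed as if every transaction filled. But an attacker can depress that benchmark with highly ranked transactions that never fill. A robust guarantee should count only the trades that take place.

When $y$ fills before $x$ at a shared rival application $t$, it lowers the quote of $x$ by
\[
h_t(x,y)\equiv\bigl[v_t(x\mid W)-v_t(x\mid W\cup\{y\})\bigr]^+ .
\]
If $x$ declares legs only at rival applications, these terms add up to $s_x$. Write $s_x=s_x^{\uparrow}+s_x^{\downarrow}$, where $s_x^{\uparrow}$ collects the terms in which $t$ ranks $y$ above $x$. Let $s_x^*$ be the slippage that $x$ would have if, at each application, it followed exactly the higher-ranked transactions that fill in the run.

\begin{theorem}[reverts]\label{thm:revert}
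Suppose applications are path independent, and transactions are all-or-nothing with declared legs. There is a polynomial-time randomized rule such that
\[
\E[s_x]\le2\,\E[s_x^{\uparrow}]
\]
for every $x$ whose declared legs are all at rival applications. If they are all at linear pools, then also $\E[s_x]\le2\,\E[s_x^*]$. No rule achieves a constant smaller than $2$ in either inequality, even for three transactions with slippage limits at linear pools.
\end{theorem}

The proof is given in Appendix~\ref{app:revert}. Path independence makes $h_t$ symmetric: the harm $y$ does to $x$ by going first equals the harm $x$ would do to $y$. The choice of the next transaction is then a symmetric zero-sum game, and the rule plays an optimal strategy.

\section{Conclusion}

Conflicting rankings cannot all be respected by one execution order. When payoffs are additive and applications are rival, their expected value can be delivered in full by a lottery over orders, even if transactions choose their interactions during execution. No larger class of applications containing races has this property. For all-or-nothing transactions at linear pools, protecting those that revert costs a factor of exactly two in slippage.

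Two questions seem most pressing. The first is how few trial runs suffice when interactions are undeclared, since the bound proved here is polynomial but far from practical. The second is how to choose among balanced lotteries when senders are risk averse and the honest rankings themselves conflict.

\appendix
\section{Mathematical appendix}

\subsection{Proof of Lemma~\ref{lem:prefix}}\label{app:prefix}

\begin{proof}
Fix the run and an application that receives $r\ge1$ legs, and drop the index $t$. Let $\ell_1,\dots,\ell_r$ be the legs in execution order, and let $L_i=\{\ell_1,\dots,\ell_i\}$. Leg $\ell_j$ receives $a_j\equiv v(\ell_j\mid L_{j-1})$. Define
\[
c_j\equiv\min_{j\le i\le r}v\bigl(\ell_j\mid A(\ell_j)\cap L_i\bigr).
\]
Adding the elements of $L_i$ one at a time, first in execution order and then in the own order, gives
\begin{equation}\label{eq:tele}
\sum_{j\le i}a_j=v(L_i)=\sum_{j\le i}v\bigl(\ell_j\mid A(\ell_j)\cap L_i\bigr)\ \ge\ \sum_{j\le i}c_j .
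\end{equation}
Put $\delta_j=a_j-c_j$ for $j<r$, and $\delta_r=-\sum_{j<r}\delta_j$. By~\eqref{eq:tele}, all partial sums of the $\delta_j$ are nonnegative, and the last is zero by construction. The case $i=r$ of~\eqref{eq:tele} gives $\delta_r\le a_r-c_r$. Hence, for every $j$,
\[
\delta_j\le a_j-c_j\le a_j-\min_{S\subseteq A(\ell_j)}v(\ell_j\mid S).
\]
If the application is rival, the minimum defining $c_j$ is attained at $i=r$, so $c_j=v(\ell_j\mid A(\ell_j))$. Then~\eqref{eq:tele} is an equality at $i=r$, and $\delta_j=a_j-v(\ell_j\mid A(\ell_j))$ for every $j$, including $j=r$.

Let $d_x(\pi)$ be the sum of the numbers $\delta$ over the legs of $x$. Parts (ii) and (iii) follow by addition. At each application, the legs of $x_1,\dots,x_i$ form an initial segment in execution order, which gives (i). The computation uses $O(kn^2)$ evaluations, and each $d_x$ is a signed sum of $O(kn)$ values of the functions $v_t$, so it has polynomial size.
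\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
Consider the linear program that maximizes $z$ over lotteries $\lambda$ on $\Pi$, subject to $\sum_\pi\lambda_\pi D_i(\pi)\ge z$ for $i=1,\dots,n$. By the minimax theorem its value is the minimum of $\max_\pi\mu\cdot D(\pi)$ over probability vectors $\mu$, which is nonnegative. The program has $|\Pi|+1$ variables and $n+1$ constraints besides $\lambda\ge0$. An optimal vertex therefore has at most $n$ positive $\lambda_\pi$.

For the algorithm I use the following result \citep[Theorem~6.4.1]{gls}. Let a polyhedron in $\mathbb R^n$ be defined by rational inequalities of size at most $\phi$, and be given by an oracle that returns a violated inequality at any rational point outside it. Then a deterministic algorithm decides whether it is empty in oracle time polynomial in $n$ and $\phi$.

Apply this to
\[
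\mathcal P=\{\mu\ge0:\ \mu\cdot D(\pi)\le-1\text{ for all }\pi\in\Pi\}.
\]
The hypothesis supplies a violated inequality at every point. So the algorithm reports that $\mathcal P$ is empty after seeing a polynomially large set $\Pi'$ of orders. The same oracle answers are valid for the polyhedron defined by $\Pi'$ in place of $\Pi$, so that polyhedron is empty too. By scaling, no $\mu\ge0$ has $\mu\cdot D(\pi)<0$ for all $\pi\in\Pi'$. Thus $\Pi'$ satisfies the hypothesis, and it remains to find an optimal vertex of the linear program on $\Pi'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:risk}}\label{app:risk}

\begin{proof}
(i) For a leg $\ell$ of $x$, let $B(\ell)$ be the legs executed before it at its application. If $x$ is gated above, $A(\ell)$ consists of tied legs executed earlier, so $A(\ell)\subseteq B(\ell)$. By rivalry, each term of
\[
u_x-e_x=\sum_{(t,\ell)}\bigl[v_t(\ell\mid B(\ell))-v_t(\ell\mid A(\ell))\bigr]
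\]
is nonpositive. The sum has mean zero, so with probability one every term vanishes. At a strictly rival application this forces $A(\ell)=B(\ell)$. If $x$ is gated below, then $B(\ell)\subseteq A(\ell)$, every term is nonnegative, and the same conclusion follows.

(ii) Let $y_1,\dots,y_m$ be the honest transactions as listed. Let $g_i$ be the part of $F$ contributed by the legs of $y_1,\dots,y_i$. By rivalry, $0=g_0\le g_1\le\dots\le g_m=F$. Let $V_i$ be the sum over applications of $v_t$ evaluated at the legs of $y_1,\dots,y_i$. For a leg $\ell$ of $y_j$, the set $A(\ell)\cap H$ consists of the legs of $y_1,\dots,y_{j-1}$ at that application. Telescoping gives $V_i=g_i+\sum_{j\le i}e_{y_j}$.

Removing all other legs from the run can only raise the payoffs of the legs of $y_1,\dots,y_i$, so $\sum_{j\le i}u_{y_j}\le V_i$. Therefore
\[
Y_i\equiv g_i-\sum_{j\le i}d_{y_j}\ \ge\ 0,\qquad \E[Y_i]=\E[g_i]\le\E[F].
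\]
Now $-d_{y_i}=Y_i-Y_{i-1}-(g_i-g_{i-1})\le Y_i$. Since $d_{y_i}$ has mean zero, $\E|d_{y_i}|=2\,\E[(-d_{y_i})^+]\le2\,\E[F]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

\begin{proof}
Let $\Pi$ be the set of orders that keep every list in order. Form $n$ groups of transactions: a singleton for each transaction covered by (ii), and each nonempty initial segment of each list covered by (iii). For a group $G$ put $D_G=\sum_{x\in G}d_x$. Given $\mu\ge0$, let $w_x=\sum_{G\ni x}\mu_G$, so that $\mu\cdot D=w\cdot d$. The weights $w$ are nonincreasing along each list covered by (iii). I construct $\pi\in\Pi$ with $w\cdot d(\pi)\ge0$.

\emph{Step 1: pooling.} Take the list of a linear pool. The \emph{mean} of a segment of it is the average of $w$ weighted by the quantities $q$. Partition the list into singleton \emph{batches}, and merge two consecutive batches whenever the earlier has the smaller mean. At the end the means are nonincreasing.

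Throughout, every initial segment of a batch has mean at most that of the batch. To see this, suppose batches with means $m_1<m_2$ merge into one with mean $m$. An initial segment inside the first has mean at most $m_1\le m$. Any longer proper initial segment is the complement of a final segment of the second batch. That final segment has mean at least $m_2\ge m$, so the initial segment has mean at most $m$.

Let $\bar w$ equal the batch mean on each batch, and equal $w$ elsewhere. Then $\bar w$ is nonincreasing along every list. So there is an order $\pi\in\Pi$ that sorts by decreasing $\bar w$ and executes each batch consecutively. By~\eqref{eq:abel}, $\bar w\cdot d(\pi)\ge0$.

\emph{Step 2: the remainder.} Take a batch $j_1,\dots,j_r$ with quantities $q_1,\dots,q_r$. Among the legs at its pool that are outside the batch, let $Z$ be the total quantity executed before the batch, and $Z_i$ the total quantity that precedes $j_i$ in the own order. The own order and the run order the batch in the same way. Hence $Z_1\le\dots\le Z_r$ and $d_{j_i}(\pi)=\beta q_i(Z_i-Z)$.

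Let $R_i=\sum_{h\le i}q_h(w_{j_h}-\bar w_{j_h})$. By Step 1, $R_i\le0$ and $R_r=0$. Summation by parts gives
\[
\sum_{i\le r}(w_{j_i}-\bar w_{j_i})\,d_{j_i}(\pi)=\beta\sum_{i<r}R_i\,(Z_i-Z_{i+1})\ \ge\ 0 .
\]
Adding over batches, $w\cdot d(\pi)\ge\bar w\cdot d(\pi)\ge0$.

\emph{Step 3: the guarantees.} Lemma~\ref{lem:dual} gives a lottery on $\Pi$ with $\E[D_G]\ge0$ for all $G$. The maximal groups partition $X$ and the coordinates of $d$ sum to zero, so $\E[D_G]=0$ for each maximal group. With Lemma~\ref{lem:prefix}, this proves (i)--(iii).

For (iv), the proof of Proposition~\ref{prop:risk}(i) needs only $\E[d_x]=0$. This remains to be checked for $x$ in a list covered by (iii), at a rival application. If $x$ is gated above, its predecessors in the list tie with it and are also gated above. On this initial segment every imbalance is nonpositive and the expected sum is nonnegative, so all vanish with probability one. If $x$ is gated below, then on the final segment starting at $x$ every imbalance is nonnegative and the expected sum is nonpositive, with the same result.
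\end{proof}

Part (ii) does not extend to all rival applications. Let one application run two races with unit prizes, between $x$ and $j$ and between $j'$ and $y$, and rank the four transactions in the order $x,j,j',y$. Let a second application be a unit race that ranks $y$ above $x$. The entitlements of $j$, $j'$ and $y$ are $0$, $1$ and $1$. Meeting them exactly forces $x$ before $j$, then $j'$ before $y$, and then $y$ before $x$. So $j'$ precedes $j$, against the order of the list.

\subsection{Proof of Theorem~\ref{thm:domain}}\label{app:domain}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, fix $n$ legs at the application, belonging to $n$ distinct transactions. Let $M$ bound the absolute value of the total payoff there of any subset of these legs under any order of the $n$ legs.

\emph{Step 1: path independence.} Let $T(\pi)$ be the application's total payout under $\pi$, and take two orders $\rho$ and $\sigma$. Let the application rank by $\rho$. For each pair of transactions add a race with prize $K$, ranked by $\sigma$. Take a lottery that honors all entitlements.

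An initial segment $S$ of $\sigma$ is entitled to the prize of every race it enters, and loses at least one of these prizes if it is not an initial segment of $\pi$. At the application it gains at most $2M$ over its entitlement. So $S$ fails to be an initial segment of $\pi$ with probability at most $2M/K$, and $\Pr[\pi\ne\sigma]\le2nM/K$. Adding the inequalities $\E[u_x]\ge e_x$ over all $x$, the prizes cancel and $\E[T(\pi)]\ge T(\rho)$. Letting $K\to\infty$ gives $T(\sigma)\ge T(\rho)$. Exchanging $\rho$ and $\sigma$ gives equality. The application therefore has a payout function $v$.

\emph{Step 2: rivalry.} If rivalry fails for some pair of nested sets, it fails for a pair that differ in one leg. So there are $S$, $x$ and $y$ with
\[
\delta\equiv v(y\mid S\cup\{x\})-v(y\mid S)>0 .
\]
Use the block $S\cup\{x,y\}$, with $M$ as above, and let the application rank $S$ first, then $x$, then $y$. Between each member of $S$ and each of $x$ and $y$, add a race with prize $K>2M$ that favors the member of $S$. Between $x$ and $y$, add a race with prize $\delta$ that favors $y$.

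If $S$ is an initial segment of $\pi$, it receives exactly its total entitlement. Otherwise it falls short by at least $K-2M>0$. So a lottery that honors entitlements always executes $S$ first. Then $y$ receives $v(y\mid S)+\delta$ in either order of $x$ and $y$. Its entitlement is $v(y\mid S)+2\delta$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:markov}}\label{app:markov}

\begin{proof}
Fix $x$ that uses only rival applications. While $x$ is unscheduled, let $V=\sum_t v_t(x\mid P\cup A_t(x))$, summed over its applications. Once it is scheduled, let $V=u_x$. Initially $V=e_x$. Every term of $Q(y,x)$ or $Q(x,y)$ comes from an application of $x$, so the positive parts in these terms can be dropped.

If $y\ne x$ is drawn while $x$ is unscheduled, $V$ falls by $Q(y,x)$. Suppose $x$ is drawn. At an application $t$ of $x$, let $z_1,\dots,z_r$ be the remaining transactions ranked above $x$, from the top, and let $P_i=P\cup\{z_1,\dots,z_i\}$. The term of $V$ for $t$ rises by
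\begin{align*}
v_t(x\mid P_0)-v_t(x\mid P_r)
&=\sum_{i\le r}\bigl[v_t(x\mid P_{i-1})-v_t(x\mid P_{i-1}\cup\{z_i\})\bigr]\\
&=\sum_{i\le r}\bigl[v_t(z_i\mid P_{i-1})-v_t(z_i\mid P_{i-1}\cup\{x\})\bigr].
\end{align*}
Since $P_{i-1}=P\cup A_t(z_i)$, this is the contribution of $t$ to $\sum_zQ(x,z)$. Transactions ranked below $x$ at $t$ contribute nothing. So $V$ rises by $\sum_zQ(x,z)$. By~\eqref{eq:stat}, $V$ is a martingale, and $\E[u_x]=e_x$.

For the second claim, suppose there is an arrow from $y$ to $x$, and $y$ is drawn while $x$ remains. No arrow leaves the chosen component, so $x$ belongs to it and the arrow lies on a cycle. Finally, each of the $n$ steps requires only the components of a graph and a solution of a linear program.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:revert}}\label{app:revert}

\begin{proof}
\emph{Step 1: the rule.} At each step, test every remaining transaction on the current state. If one would revert, execute it, which changes no quote. Otherwise, whichever goes next will fill. Define $h_t(x,y)$ by the formula in Section~\ref{sec:revert} at every application shared by distinct remaining $x$ and $y$. It is the positive part of
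\[
v_t(W\cup\{x\})+v_t(W\cup\{y\})-v_t(W)-v_t(W\cup\{x,y\}),
\]
so it is symmetric in $x$ and $y$. Let $N(y,x)$ be the sum of $h_t(x,y)$ over the applications that rank $y$ above $x$, minus the sum over those that rank $x$ above $y$, and let $N(x,x)=0$. The matrix $N$ is skew-symmetric, so the associated zero-sum game has value zero. Linear programming gives a distribution $p$ with $\sum_yp_yN(y,x)\ge0$ for every remaining $x$. Draw the next transaction from $p$.

\emph{Step 2: the guarantee.} Let $x$ declare legs only at rival applications. While $x$ remains, drawing $y$ changes $s_x^{\uparrow}-s_x^{\downarrow}$ by $N(y,x)$. The difference changes at no other time. Hence $\E[s_x^{\downarrow}]\le\E[s_x^{\uparrow}]$, which is the first inequality. At a linear pool, $h_t(x,y)$ is $\beta$ times the product of the two quantities, whatever $W$ is. Then $s_x^*$ sums these terms over all higher-ranked fills, and $s_x^{\uparrow}$ over those that precede $x$. So $s_x^{\uparrow}\le s_x^*$, which gives the second inequality.

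\emph{Step 3: optimality.} Take three transactions and, for each pair, a linear pool with $\beta=1$ at which both have a unit leg. The pools rank $x_1$ above $x_2$, $x_2$ above $x_3$, and $x_3$ above $x_1$. Each transaction fills if and only if its slippage is zero. In every order the first transaction fills, and the other two have slippage $1$ and revert. Exactly one of those two is ranked below the first. So in every run
\[
\sum_xs_x=2,\qquad \sum_xs_x^{\uparrow}=\sum_xs_x^*=1 .
\]
Taking expectations, no lottery satisfies either inequality for all three transactions with a constant below $2$.
\end{proof}

\end{document}
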